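# The Price of Foresight: Exact Causal Allocation of Readiness-Certified Multirotor Missions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that knows a wrench command in advance can pre-position the redundant rotors of a multirotor; an allocator that receives the command as it unfolds cannot. We measure the difference by the *price of foresight*: the factor by which motor inertia must be reduced, at unchanged torque and thrust limits, for a causal allocator to track exactly every command that a planner can. We assume a common motor time scale, no rotor reversal, and plans that respect the symmetric acceleration capacity. If plans keep the log-determinant readiness at or above the rotor-dropout level, the price is at most an absolute constant, independent of the airframe, the number of rotors, and the wrench dimension. The allocator retains a fixed fraction of the plan's wrench-rate ellipsoid, although it cannot in general hold the floor itself. Lowering the floor by any fixed amount below dropout makes the price unbounded over airframes. If plans instead keep each rotor's readiness weight above $\varepsilon$, the worst-case price over all airframes is $(\tfrac12+o(1))\sqrt{\ln(1/\varepsilon)/\varepsilon}$ as $\varepsilon\to0$, attained by a cascade of two linear filters. In each fixed wrench dimension $m\ge2$ it has order $\varepsilon^{-1/2}$.

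## I. Introduction

An overactuated multirotor can produce one wrench with many combinations of rotor speeds. Rotors take time to change speed, so the combination chosen now determines which commands can be followed next. The best choice depends on a future that the allocator does not know.

Classical allocators minimize effort at the current instant [2]. Dynamic variants distribute the command by frequency [3], and receding-horizon schemes optimize null-space motion over a prediction [4]. A different approach prepares for all futures at once. Franchi [5] measures the wrench rates available at a state by a drag-aware ellipsoid. Silano [1] keeps its log-volume, the *readiness*, above a floor with a control barrier function. The floor is placed above the *dropout level* $\ell^\dagger$, the best readiness attainable with one rotor stopped. This certificate has since been extended to tilting rotors [6] and to input delay [7].

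Less is known about exact tracking. The filter of [1] gives up wrench through a slack variable. Its condition for zero slack to be feasible is pointwise and depends on the airframe. Smooth exact allocators that stay in one sign orthant are constructed in [8], [9], and [9] quantifies the deviation from the pseudoinverse that a rate bound forces at a reversal. These results do not compare the commands an allocator tracks with those the vehicle could have tracked.

We therefore ask: *if a mission can be flown exactly inside the certified set, can it be flown exactly without knowing it in advance?* Following Kalyanasundaram and Pruhs in scheduling [10], we compensate for missing foresight with speed. The problem resembles convex body chasing [11]–[13]. There the cost is total movement, and the competitive ratio necessarily grows with dimension. Here every rotor must obey a rate limit at every instant, and that limit vanishes at zero spin.

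Above dropout a constant factor of speed suffices. This does not follow from a margin on each rotor, since a rotor can be arbitrarily close to rest or to saturation while readiness exceeds $\ell^\dagger$. The reason is that the determinant prevents *two* rotors from collapsing together.

**Contributions.** Under the assumptions of Section II we prove the following.

*(i) Readiness floor:* the price of foresight above dropout is at most an absolute constant (Theorem 4). No airframe-independent bound holds at any fixed distance below dropout (Theorem 8).

*(ii) Per-rotor floors:* the worst-case price is $(\tfrac12+o(1))\sqrt{\ln(1/\varepsilon)/\varepsilon}$ (Theorems 5 and 9). For fixed $m\ge2$ it has order $\varepsilon^{-1/2}$ (Proposition 7 and Theorem 8).

*(iii) Necessity:* an allocator with the guarantee in (i) must sometimes leave the certified set (Proposition 1) and must have memory (Proposition 10).

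## II. Modeling and Notation

We use the model of [1]. Each of $n$ rotors obeys $m_i\dot v_i=-b_iv_i|v_i|+\tau_i$ with $|\tau_i|\le\bar\tau_i$. The wrench $w\in\mathbb R^m$ is the image of $(v_i|v_i|)_i$ under a constant allocation matrix. Throughout we assume:

- **A1:** the allocation matrix has rank $m<n$ and no zero column.
- **A2:** all rotors have the same time scale $T_0=m_i/\sqrt{\bar\tau_ib_i}$. Their sizes may differ.
- **A3:** all trajectories stay in one fixed open sign orthant, below the saturation speeds $v_i^{\rm sat}=\sqrt{\bar\tau_i/b_i}$.

Measure time in units of $T_0$ and use normalized thrusts $u_i=(v_i/v_i^{\rm sat})^2\in(0,1)$. Absorbing signs and scales into the columns $A_{\bullet i}$ gives $w=Au$, and we call $A$ the *airframe*. The motor equation becomes

$$-\tilde g(u_i)\le\dot u_i\le g(u_i),\qquad g(u)=2\sqrt u\,(1-u),\quad \tilde g(u)=2\sqrt u\,(1+u).\tag{1}$$

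The *symmetric acceleration capacity* (SAC) of [1], [5] is the bound $|\dot u_i|\le g(u_i)$. With the readiness weight $\psi(u)=u(1-u)^2=g(u)^2/4$, the authority co-metric and the readiness are

$$D(u)=4A\operatorname{diag}(\psi(u_i))A^\top,\qquad L(u)=\ln\det D(u).$$

The maximum $L^{\max}$ is attained at the sweet spot $u^\star=\tfrac13\mathbf 1$, where $\psi=4/27$. The normalized weight $p(u)=\tfrac{27}{4}\psi(u)$ satisfies

$$1-p(u)=\tfrac14(3u-1)^2(4-3u).\tag{2}$$

Let $Q$ be the orthogonal projector onto $\ker A$. Put $\sigma_i=\sqrt{Q_{ii}}$ and $\sigma=\max_i\sigma_i$. The leverage of rotor $i$ is $1-\sigma_i^2$, so the dropout level of [1] is

$$\ell^\dagger=L^{\max}+2\ln\sigma .$$

By A1 and $\operatorname{tr}Q=n-m$, we have $1/(m+1)\le\sigma^2<1$. We compare two subsets of $(0,1)^n$, both of which appear in [1]:

$$\mathcal C_\ell=\{u:L(u)\ge\ell\},\qquad K_\varepsilon=\{u:\psi(u_i)\ge\varepsilon\ \ \forall i\}.$$

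Write $\mathcal C^\dagger=\mathcal C_{\ell^\dagger}$. Within the chosen orthant it contains every certified set of [1].

A *plan* in a set $\mathcal S$ is a Lipschitz curve $y:[0,\infty)\to\mathcal S$ with $|\dot y_i|\le g(y_i)$ almost everywhere. Its *mission* is $w=Ay$. A *causal allocator with speed-up $C$* assigns to every mission a Lipschitz curve $u$ in $(0,1)^n$ with

$$Au=w,\qquad -C\tilde g(u_i)\le\dot u_i\le Cg(u_i),\tag{3}$$

such that missions agreeing on $[0,t]$, $t\ge0$, receive curves agreeing on $[0,t]$. The allocator knows $A$ and $\mathcal S$, chooses its initial state from $w(0)$, and never sees the plan. The *price of foresight* $\Pi(A,\mathcal S)$ is the infimum of the achievable $C$.

Condition (3) describes the same motors with inertias $m_i/C$. Equivalently, the original motors track the mission played $C$ times more slowly. We will use the bounds

$$\Big|\tfrac{d}{dt}\sqrt{y_i}\Big|\le1,\qquad \Big|\tfrac{d}{dt}\ln(1-y_i)\Big|\le2,\qquad \tfrac{d}{dt}\sqrt{u_i}\le C,\qquad |\dot u_i|\le4C.\tag{4}$$

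The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Vectors are compared entrywise, and $\|\cdot\|$ is the Euclidean norm.

## III. Theory and Allocation Architecture

One might hope to track every certified mission while remaining certified. No fixed speed-up achieves this, even with two rotors.

**Proposition 1 (Floor–Tracking Conflict).** *For every $C$ there are an airframe with $(n,m)=(2,1)$ and a floor $\ell>\ell^\dagger$ such that no causal allocator with speed-up $C$ tracks all missions of $\mathcal C_\ell$ while keeping $L\ge\ell^\dagger$.*

*Proof.* Take $A=(1\ \ a)$ with $a>0$ small, and write $u_1=\tfrac13+a\xi$. Prescribing the wrench means prescribing $\xi+u_2$. The condition $L\ge\ell^\dagger$ reads $p(u_1)+a^2p(u_2)\ge1$, which by (2) is

$$\xi^2(1-a\xi)\le\psi(u_2).\tag{5}$$

Since $a\xi<2/3$, this gives $|\xi|\le2/3$. Substituting back gives $|\xi|\le0.39$ for small $a$.

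Consider two plans that move linearly for a time $a$ and then rest. The first holds $y_2=4/9$ and moves $\xi$ from $-1/9$ to $1/3$. The second holds $y_2=1/9$ and moves $\xi$ from $2/9$ to $-2/9$. Both respect the SAC for small $a$, because $|\dot y_1|\le4/9<g(1/3)$. Both satisfy (5) strictly, because $\psi(4/9)=(10/27)^2$ and $\psi(1/9)=(8/27)^2$. Hence both lie in some $\mathcal C_\ell$ with $\ell>\ell^\dagger$.

The two missions start at the same wrench. At time $a$, a certified allocator needs $u_2\ge7/9-0.39$ on the first and $u_2\le0.39-1/9$ on the second. These values differ by more than $0.1$, so (4) forces $8Ca>0.1$. This fails for small $a$. ∎

The wrench slack in [1] is thus unavoidable for a causal filter that enforces the floor. We keep tracking exact and instead allow a bounded loss of authority.

### A. Geometry of a certified fiber

Every $z\in\ker A$ satisfies

$$|z_i|=|(Qe_i)^\top z|\le\sigma_i\|z\|.\tag{6}$$

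Accordingly, we pad the distances from each thrust to its two limits by a multiple of $\sigma_i$:

$$\langle y\rangle_r:=\big(y_i+\sigma_ir,\ \ 1-y_i+\sigma_ir\big)_{i=1}^n\in\mathbb R^{2n}.$$

The appropriate padding is set by the two weakest rotors. Define

$$\beta_i(y)=\sqrt{y_i+\sigma_i}\,(1-y_i+\sigma_i),\qquad R(y)=1+\ln\Big(\frac{27}{4\sigma}\min_{j\ne k}\beta_j(y)\beta_k(y)\Big).$$

**Lemma 2 (No Joint Collapse).** *Let $y\in\mathcal C^\dagger$ and $R=R(y)$. Then:*

*(i) $R\ge1$, and $\sigma R\le\frac{27}{4}\beta_j\beta_k\le54$ for all $j\neq k$. Also $\sigma^2\le\frac{27}4\beta_i^2$ for all $i$.*

*(ii) $\|y-u^\star\|\le2R$.*

*(iii) At most one rotor has $p(y_i)<\sigma/2$.*

*(iv) If $y'\in\mathcal C^\dagger$ and $\langle y'\rangle_R\asymp\langle y\rangle_R$, then $R(y')\asymp R$, and hence $\langle y'\rangle_{R(y')}\asymp\langle y\rangle_R$.*

*Proof.* Put $p_i=p(y_i)$ and $X=\operatorname{diag}(1-p_i)$. Sylvester's identity gives

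$$e^{L(y)-L^{\max}}=\det\big(I-X^{1/2}(I-Q)X^{1/2}\big).$$

This matrix is positive definite, with diagonal entries $\pi_i=1-(1-p_i)(1-\sigma_i^2)\le1$. By Hadamard's inequality and $L(y)\ge\ell^\dagger$,

$$\prod_i\pi_i\ge\sigma^2.\tag{7}$$

Expanding $\beta_i^2$ shows $\beta_i^2\ge\psi(y_i)+\sigma_i^2$. Therefore $\sigma^2\le\pi_i\le p_i+\sigma_i^2\le\frac{27}{4}\beta_i^2$.

Let $j,k$ attain the minimum defining $R$, and put $B=\pi_j\pi_k/\sigma^2$. Then $1\le B\le\sigma^{-2}$ and $B\le e^{2(R-1)}$, so $R\ge1$. The rest of (i) follows from $R\le e^{R-1}$ and $\beta_i^2\le8$.

For (ii), insert $\pi_i\le\exp(-(1-\sigma^2)(1-p_i))$ into (7) for $i\ne j,k$. This yields

$$(1-\sigma^2)\sum_{i\ne j,k}(1-p_i)\le\ln B\le(1-B^{-1})(1+\ln B)\le(1-\sigma^2)(1+\ln B),$$

where the middle inequality is $1+\ln B\le B$. Hence $\sum_i(1-p_i)\le3+\ln B\le3R$. By (2), $1-p_i\ge\frac94(y_i-\frac13)^2$. Thus $\|y-u^\star\|^2\le\frac43R\le4R^2$.

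For (iii), $p_i<\sigma/2\le\sigma/(1+\sigma)$ implies $\pi_i\le\sigma^2+(1-\sigma^2)p_i<\sigma$. Two such rotors would contradict (7).

For (iv), use $\langle\cdot\rangle_1\le\langle\cdot\rangle_R\le R\langle\cdot\rangle_1$. It gives $R^{-3/2}\lesssim\beta_i(y')/\beta_i(y)\lesssim R^{3/2}$, and so $|R(y')-R|\le3\ln R+O(1)$. Both numbers are at least $1$, and $3\ln R\le R/2+O(1)$. They are therefore comparable. ∎

Since only one rotor can be in difficulty, one null-space correction repairs it. We use the direction $Qe_k$, which Franchi and Mizzoni [9] use to regularize a reversal. The repaired point will serve every plan passing through the fiber. Let $\nu(s)=\min_k\sqrt{s_k}$ denote the lowest normalized spin rate at $s$.

**Lemma 3 (Anchor).** *For each $w\in A\mathcal C^\dagger$ there is $s=s(w)\in(0,1)^n$ with $As=w$ such that every $y\in\mathcal C^\dagger$ with $Ay=w$ satisfies, for all $i$,*

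$$\text{(a) }\ \langle s\rangle_0\asymp\langle y\rangle_{R(y)},\qquad \text{(b) }\ |s_i-y_i|\lesssim\nu(s)\,g(s_i),\qquad \text{(c) }\ \psi(s_i)\gtrsim\sigma^2 .$$

*Proof.* Let $y,y'\in\mathcal C^\dagger$ lie on the fiber, with $R(y')\le R(y)$. By (6) and Lemma 2(ii), $|y_i-y_i'|\le4\sigma_iR(y)$. Lemma 2(iv) then gives $R(y')\asymp R(y)$ and $\langle y'\rangle_{R(y')}\asymp\langle y\rangle_{R(y)}$. It therefore suffices to fix one $y$, put $R=R(y)$, and construct $s$ satisfying (a), (c), and

$$|s_i-y_i|\le\sigma_iR\lesssim\nu(s)g(s_i).\tag{8}$$

Let $c=1/400$ and $d_i=\min(y_i,1-y_i)$. Call rotor $i$ *critical* if $d_i<2c\sigma_iR$. A critical rotor has $\beta_i^2\le4(d_i+\sigma_i)\le8\sigma R$. If two rotors were critical, the definition of $R$ would give $e^{R-1}\le54R$, hence $R\le7$. Both would then have $p(y_i)\le\frac{27}{4}d_i<\sigma/2$, contrary to Lemma 2(iii).

If no rotor is critical, set $s=y$. If rotor $k$ is critical, then $\sigma_k>0$, and we set

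$$s=y\pm cR\,Qe_k/\sigma_k,$$

with the sign that moves $y_k$ toward $1/2$. By (6), $|s_i-y_i|\le c\sigma_iR$, with equality for $i=k$. A noncritical rotor loses at most half of $d_i$. For rotor $k$, the distance to the nearer limit becomes $d_k+c\sigma_kR\le3c\sigma R<1/2$. In either case $s\in(0,1)^n$ and

$$\min(s_i,1-s_i)\ge c\sigma_iR\ge|s_i-y_i|\quad\text{for all }i.$$

This proves (a). Since $R\ge1$, (a) gives $\beta_i(y)\lesssim g(s_i)$, and (c) follows from Lemma 2(i).

For the second inequality in (8), let $j$ attain $\nu(s)$. If $j\ne i$, then

$$\sigma_iR\lesssim\beta_i\beta_j\lesssim g(s_i)g(s_j)\le2\nu(s)g(s_i).$$

If $j=i$, then $\nu(s)g(s_i)=2s_i(1-s_i)\ge c\sigma_iR$. ∎

By (a), the anchor has a fixed fraction of the rate capacity of every certified point on its fiber. By (b), each such point is within time $O(\nu(s))$ of the anchor at the anchor's rates. This is also the time scale on which the slowest rotor could stop.

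### B. Anchored allocation

The allocator works in epochs on that time scale. In each epoch it realizes the commanded wrench rate and adds a null-space motion toward the latest anchor. The absolute constants $M$ and $\kappa$ are fixed in the proof.

> **Algorithm 1: Anchored allocator**
>
> Set $t_0=0$ and $u(0)=s(w(0))$. For $j=0,1,\dots$:
>
> 1. Set $s^j=s(w(t_j))$, $\delta_j=\kappa\,\nu(s^j)$, and $t_{j+1}=t_j+\delta_j$.
> 2. For $t\in[t_j,t_{j+1})$, let $q(t)$ minimize $\|q\|$ subject to $Aq=\dot w(t)$ and $|q_i|\le Mg(s^j_i)$.
> 3. Apply $\dot u=q(t)+(s^j-u(t_j))/\delta_j$.

**Theorem 4 (Constant Price Above Dropout).** *There are absolute constants $C_0,c_0>0$ such that, under A1–A3,*

$$\Pi(A,\mathcal C_\ell)\le C_0\qquad\text{for every airframe }A\text{ and every }\ell\ge\ell^\dagger .$$

*More precisely, for every plan $y$ in $\mathcal C^\dagger$, Algorithm 1 keeps $u\in(0,1)^n$ and achieves*

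$$Au=Ay,\qquad|\dot u_i|\le C_0\,g(u_i),\qquad D(u(t))\succeq c_0\,D(y(t)).$$

*Proof.* Fix an epoch, and write $s=s^j$, $\nu=\nu(s)$, and $R=R(y(t_j))$. Assume $\kappa\le1$.

*Feasibility.* By (4), throughout the epoch,

$$\big|\sqrt{y_i(t)}-\sqrt{y_i(t_j)}\big|\le\kappa\sqrt{s_i},\qquad e^{-2}\le\frac{1-y_i(t)}{1-y_i(t_j)}\le e^2.\tag{9}$$

With Lemma 3(a), this gives $\langle y(t)\rangle_0\lesssim\langle s\rangle_0$. Hence $g(y_i(t))\le Mg(s_i)$ for an absolute $M$ that does not depend on $\kappa$. Thus $q=\dot y$ is feasible in step 2. The minimizer is a continuous function of $\dot w$ on the feasible polytope, so $q(t)$ is measurable.

Let $e(t)=\int_{t_j}^tq$ and $\theta=(t-t_j)/\delta_j$. If $\kappa\le1/(4M)$, then

$$|e_i(t)|\le\theta M\kappa\,\nu g(s_i)\le\tfrac{\theta}{2}\,s_i(1-s_i).\tag{10}$$

*Consecutive anchors.* From (9), $y_i(t_j)\le2y_i(t_{j+1})+2\kappa^2s_i$. By Lemma 3(a), we can fix an absolute $\kappa$ so small that also $2\kappa^2s_i\le\frac12(y_i(t_j)+\sigma_iR)$. Then

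$$y_i(t_j)+\sigma_iR\le4\big(y_i(t_{j+1})+\sigma_iR\big).$$

Together with $y_i(t_{j+1})\lesssim s_i$ and the second part of (9), this shows $\langle y(t_{j+1})\rangle_R\asymp\langle y(t_j)\rangle_R$. Lemmas 2(iv) and 3(a) yield

$$\langle s^{j+1}\rangle_0\asymp\langle s^j\rangle_0.\tag{11}$$

*End of an epoch.* We have $u(t_{j+1})=s^j+e(t_{j+1})$ whatever the value of $u(t_j)$, so constants do not accumulate over epochs. Split the distance to the next anchor as

$$|u_i(t_{j+1})-s_i^{j+1}|\le|e_i(t_{j+1})|+|s_i^j-y_i(t_j)|+|y_i(t_j)-y_i(t_{j+1})|+|y_i(t_{j+1})-s_i^{j+1}|.$$

Each term is $O(\nu g(s_i))$, by (10), Lemma 3(b), the bound $|\dot y_i|\le Mg(s_i)$, and (11). Using (10) and (11) once more, every epoch starts with

$$\langle u(t_j)\rangle_0\asymp\langle s^j\rangle_0,\qquad|u_i(t_j)-s_i^j|\lesssim\nu(s^j)g(s_i^j).\tag{12}$$

For $j=0$ this holds because $u(0)=s^0$.

*Inside an epoch.* For $0<\theta\le1$,

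$$u(t)=(1-\theta)\,u(t_j)+\theta\,\big(s+e(t)/\theta\big).$$

By (10) and (12), $u(t)\in(0,1)^n$ and $\langle u(t)\rangle_0\asymp\langle s\rangle_0$. Step 3 and (12) give $|\dot u_i|\lesssim g(s_i)\asymp g(u_i)$. Likewise $\psi(y_i(t))\lesssim\psi(s_i)\asymp\psi(u_i(t))$, which proves the bound on $D$.

Finally, $Au(t_j)=w(t_j)=As^j$ implies $A\dot u=\dot w$ on the epoch, so tracking is exact by induction. By Lemma 3(c), $\delta_j\gtrsim\sigma$, so the epochs cover $[0,\infty)$. ∎

The algorithm does not use the value of the floor, and its guarantee does not deteriorate as $\ell\downarrow\ell^\dagger$.

### C. Per-rotor floors

A simpler specification than a readiness floor is to keep each rotor separately away from its limits, as in $K_\varepsilon$. Many rotors may then be slow at once, and a different allocator is needed.

Put $\Lambda=\ln(1/\varepsilon)$. Call a Lipschitz command *$\varepsilon$-admissible* if $w(0)=Ax^0$ for some $x^0\in[\varepsilon,1)^n$ and, for almost every $t$, some pair $(x,q)$ solves

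$$Ax=w(t),\quad Aq=\dot w(t),\quad \varepsilon\le x_i\le1,\quad-\tilde g(x_i)\le q_i\le g(x_i).\tag{13}$$

Every mission of $K_\varepsilon$ is $\varepsilon$-admissible, because $y_i\ge\psi(y_i)$. Choose $x^0$ as a function of $w(0)$, and take the lexicographically smallest solution of (13), which is a Borel function of $(w,\dot w)$. This pair may jump arbitrarily in time. We pass it through two complementary filters:

$$\dot z=q+(\omega+2)(x-z),\qquad\dot u=q+2(x-u)+\omega(z-u),\qquad z(0)=u(0)=x^0.\tag{14}$$

**Theorem 5 (Cascade Allocator).** *Fix $\eta>0$ and let $\omega=(1+\eta)\sqrt{\Lambda/(2\varepsilon)}$. For all $\varepsilon$ below a threshold depending only on $\eta$, and on every airframe, (14) tracks every $\varepsilon$-admissible command exactly, within $(0,1)^n$, with speed-up*

$$C=\tfrac12(1+\eta)^3\sqrt{\Lambda/\varepsilon}.$$

*Proof.* The errors $Az-w$ and $Au-w$ solve a homogeneous linear system with zero initial data, so they vanish. The rest of the argument is coordinatewise, and we drop the index. All $o(1)$ terms depend only on $\varepsilon$ and $\eta$.

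Put $f=q+2x$ and $\bar\omega=\omega+2$. By (13), $-2\sqrt x\le f\le2$. The filters read

$$\dot z=f+\omega x-\bar\omega z,\qquad\dot u=f+\omega z-\bar\omega u.$$

Once $\omega\sqrt\varepsilon\ge2$, we have $0\le f+\omega x\le\bar\omega$, so $z\in[0,1]$. Then $\dot u\le\bar\omega(1-u)$, so $u<1$.

*Distance from zero spin.* Extend $x=x^0$ and $q=0$ to negative times. Then

$$u(t)=\int_0^\infty e^{-\bar\omega r}\big[(1+\omega r)f(t-r)+\omega^2r\,x(t-r)\big]\,dr.$$

Write $\sqrt x=\sqrt\varepsilon+\xi$ with $\xi\in[0,1]$, so that $x\ge\varepsilon+\xi^2$. Bounding the quadratic in $\xi$ from below shows that the bracket is at least

$$\omega^2r\varepsilon-2(1+\omega r)\sqrt\varepsilon-\min\Big\{2(1+\omega r),\ \frac{(1+\omega r)^2}{\omega^2r}\Big\}.$$

Use the first entry of the minimum for $r\le\omega^{-2}$ and the second otherwise. Since $e^{-\bar\omega r}(1+\omega r)\le1$ and $\int_{1/\omega}^\infty e^{-s}(1+s)^2s^{-1}ds\le\ln\omega+4$,

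$$u\ge\frac{\omega^2}{\bar\omega^2}\,\varepsilon-\frac{4\sqrt\varepsilon}{\omega}-\frac{\ln\omega+6}{\omega^2}=\varepsilon\big(1-(1+\eta)^{-2}+o(1)\big).$$

In particular $u>0$, and $\omega\sqrt u\to\infty$ uniformly as $\varepsilon\to0$.

*An invariant region.* Let $\lambda=(1+\eta)\sqrt2$ and $\zeta(u)=u+\lambda\sqrt u(1-u)$. We claim that $z\le\zeta(u)$ at all times. This holds initially. Wherever $z\ge\zeta(u)$, the bound $z\le1$ gives $\chi:=\lambda\sqrt u\le1$, so $u\le1/2$. Using $f-2u\ge-4$, we find there

$$\dot z\le\bar\omega(1-u)(1-\chi),\qquad\dot u\ge\omega\chi(1-u)-4=(1-o(1))\,\bar\omega\chi(1-u).$$

Moreover,

$$\chi\,\zeta'(u)=\tfrac{\lambda^2}{2}+\chi-\tfrac32\chi^2\ge\tfrac{\lambda^2}{2}(1-\chi).$$

Since $\lambda^2/2>1$, for small $\varepsilon$ we get $\frac{d}{dt}(z-\zeta(u))\le0$ almost everywhere on $\{z\ge\zeta(u)\}$. This proves the claim.

*Rates.* The claim gives

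$$\dot u\le(1-u)(2+\lambda\omega\sqrt u)=(1+o(1))\tfrac{\lambda\omega}{2}g(u)\le Cg(u),$$

because $C=(1+\eta)\lambda\omega/2$. From $z\ge0$ we get $\dot u\ge-4-\omega u\ge-(1+o(1))\omega\sqrt u\ge-C\tilde g(u)$. ∎

Condition (13) allows full braking torque. Combined with the anchors, it therefore covers certified plans that exceed the SAC, at a cost depending only on $m$.

**Corollary 6 (Full-Torque Plans).** *If plans in $\mathcal C^\dagger$ are required only to satisfy (1), the price of foresight is $O(\sqrt{m\ln(m+1)})$ on every airframe.*

*Proof.* By Lemma 3(c), all anchors satisfy $s_i\ge\varepsilon:=c'/(m+1)$ for an absolute $c'>0$. Decrease $c'$ until Theorem 5 applies with $\eta=1$. By Lemma 3(a), $g(y_i)\le M'g(s_i)$ and $\tilde g(y_i)\le M'\tilde g(s_i)$ for an absolute $M'$. Thus $(s,\dot y/M')$ solves (13) for the mission slowed by the factor $M'$. Apply Theorem 5 and rescale time. ∎

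In fixed wrench dimension the logarithm in Theorem 5 can be removed. The allocator averages vertices of the wrench zonotope with Wachspress–Warren weights [14], written in the polar-volume form of [15].

**Proposition 7 (Fixed Wrench Dimension).** *Every airframe satisfies $\Pi(A,K_\varepsilon)\le2m/\sqrt\varepsilon$.*

*Proof.* For $\theta\in\mathbb R^m$ put $\theta_{[i]}=A_{\bullet i}^\top\theta$. For $w=Ay$ define

$$H_w(\theta)=\sum_i(\theta_{[i]})_+-\theta^\top w=\sum_i\big[(\theta_{[i]})_+(1-y_i)+(-\theta_{[i]})_+\,y_i\big].$$

This function is positively homogeneous, and it is positive for $\theta\neq0$. Let $u_i(w)\in(0,1)$ be the probability that $\theta_{[i]}>0$ under the density proportional to $e^{-H_w}$. The identity $\int\nabla e^{-H_w}=0$ says that $Au(w)=w$.

In polar coordinates, $u_i/(1-u_i)$ is the ratio of the integrals of $H_w^{-m}$ over two fixed hemispheres. Along a plan in $K_\varepsilon$ we have $|\dot y_i|\le2\varepsilon^{-1/2}y_i(1-y_i)$, so $|\dot H_w|\le2\varepsilon^{-1/2}H_w$. The logarithm of the ratio therefore changes at rate at most $4m\varepsilon^{-1/2}$. Hence $|\dot u_i|\le4m\varepsilon^{-1/2}u_i(1-u_i)\le2m\varepsilon^{-1/2}g(u_i)$. ∎

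## IV. Worst-Case Study

We now give airframes and missions that test the bounds of Section III.

### 1) Two slow rotors

When two rotors may be slow together, a very short command can reveal that a third should have been far from where it is.

**Theorem 8 (Cost of Joint Collapse).** *(i) For $m\ge2$ and $\varepsilon\le1/64$, some airframe with $m+1$ rotors has $\Pi(A,K_\varepsilon)\ge1/(200\sqrt\varepsilon)$.*

*(ii) For every $\eta>0$, the price $\Pi(A,\mathcal C_{\ell^\dagger-\eta})$ is unbounded over airframes with $m=2$.*

*Proof.* For $0<a\le1/2$ let

$$A_0=\begin{pmatrix}1&0&-a\\0&1&a\end{pmatrix},\qquad y^+(0)=\big(\tfrac{3a}4,\tfrac a4,\tfrac34\big),\qquad y^-(0)=\big(\tfrac a4,\tfrac{3a}4,\tfrac14\big).$$

Both points produce $w=(0,a)$. Plan $y^+$ lowers its first coordinate to $a/16$ in time $\sqrt a$, with $\sqrt{y_1}$ linear in time, and then rests. The slope of $\sqrt{y_1}$ has modulus $\frac{\sqrt3}2-\frac14<\frac58\le1-y_1$, so the SAC is respected. Plan $y^-$ does the same with its second coordinate.

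Suppose positive curves with a common initial state and $|\dot u_3|\le4C$ track these two missions to within $a/16$ in each coordinate. At time $\sqrt a$, the first mission has $w_1=-11a/16$, which forces $u_3>5/8$. The second has $w_2=5a/16$, which forces $u_3<3/8$. Hence

$$C\ge1/(32\sqrt a).\tag{15}$$

Both plans lie in $K_{a/32}$. Taking $a=32\varepsilon$ and $A=A_0\oplus I_{m-2}$, with the extra rotors at the sweet spot, proves (i).

For (ii), take $A=[\frac a{16}I_2\mid\frac1NA_0\mid\cdots\mid\frac1NA_0]$ with $N$ copies of $A_0$. Hold the first two rotors at the sweet spot and let every copy follow $y^\pm$. Then

$$L^{\max}-L\le\ln\det\Big(I+\frac{256}{Na^2}A_0A_0^\top\Big)\le\eta$$

for large $N$, so both plans lie in $\mathcal C_{\ell^\dagger-\eta}$. For any exact allocator, the average of its thrusts over the $N$ copies tracks $A_0y^\pm$ to within $a/16$. Thus (15) applies, and $a$ is arbitrary. ∎

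### 2) The exact price of a per-rotor floor

Repeating this surprise on many time scales produces the logarithm of Theorem 5, with the same leading constant.

**Theorem 9 (Sharp Asymptotics).** *As $\varepsilon\to0$, with the supremum taken over airframes of all dimensions,*

$$\sup_A\Pi(A,K_\varepsilon)=\Big(\frac12+o(1)\Big)\sqrt{\frac{\ln(1/\varepsilon)}{\varepsilon}}.$$

*Proof.* The upper bound is Theorem 5. For the lower bound, fix $0<\theta<1$ and $\sqrt\theta<\rho<1$. We show that $C=\frac\theta2\sqrt{\Lambda/\varepsilon}$ fails for small $\varepsilon$. Let $\varepsilon_0=(1+o(1))\varepsilon$ be the smallest root of $\psi=\varepsilon$, so that $K_\varepsilon=[\varepsilon_0,1-o(1)]^n$.

*Scales.* Put $h_0=0$ and $h_j=\Lambda\sqrt\varepsilon\,\rho^{1-j}$ for $1\le j\le J$, where $J$ is the last index with $h_J\le1/\Lambda$. Set

$$\gamma=\frac{\rho^2}{2C^2},\qquad r_j=\frac{\gamma}{h_j},\qquad c_j=\frac{h_j^2-h_{j-1}^2}{\rho},\qquad N=(1-\rho)J.$$

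Since $J=(\frac12+o(1))\Lambda/\ln(1/\rho)$ and $\ln(1/\rho)\le(1-\rho)/\rho$, we have $N\ge(\frac\rho2+o(1))\Lambda$ and $N=O(\Lambda)$.

*Airframe.* Let $B=\lceil1/\varepsilon\rceil$. There is a *carrier* rotor $(j,k)$ for each $j\le J$ and $k\le B$, and a *worker* rotor for each word $\alpha\in\{1,\dots,B\}^J$. The wrench coordinates are

$$\sum_ku_{j,k}\quad(\text{one for each }j),\qquad u_\alpha-\sum_jc_ju_{j,\alpha_j}\quad(\text{one for each }\alpha).$$

This matrix satisfies A1.

*Plans.* There are $J$ consecutive stages, after which the plan rests. Stage $j$ lasts $(1-\rho)r_j$, so at most $r_j$ time passes from its start to the end of stage $J$. For a hidden word $\alpha^*$, set

$$y_{j,k}=\varepsilon_0+\rho\,\mathbf 1[k=\alpha_j^*],\qquad y_\alpha(t)=\varepsilon_0+\rho\sum_{j:\,\alpha_j=\alpha_j^*}c_j-\phi_\alpha(t).$$

The load $\phi_\alpha$ starts at zero. During stage $j$ it grows at rate $2\rho h_j$ if $\alpha$ agrees with $\alpha^*$ in its first $j$ letters, and otherwise it stays constant.

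The largest load is $\Phi=2\rho\gamma N=O(\varepsilon)=o(h_1^2)$, reached by $\alpha^*$. A worker that moves in stage $j$ satisfies

$$\varepsilon_0+h_j^2-\Phi\le y_\alpha\le\varepsilon_0+h_J^2=o(1).$$

Hence $g(y_\alpha)\ge(2-o(1))h_j\ge2\rho h_j$, and $y$ is a plan in $K_\varepsilon$.

Its wrench coordinates are $B\varepsilon_0+\rho$ and $\varepsilon_0-\varepsilon_0\sum_jc_j-\phi_\alpha(t)$. Up to the start of stage $j$, they depend only on the first $j-1$ letters of $\alpha^*$.

*Choice of the word.* By causality, we may choose $\alpha_j^*$ after inspecting the allocator at the start of stage $j$. Choose a carrier with $u_{j,\alpha_j^*}\le\varepsilon_0+\rho/B\le2\varepsilon_0$. By (4), at the end of stage $J$,

$$u_{j,\alpha_j^*}\le\big(\sqrt{2\varepsilon_0}+Cr_j\big)^2=(1+o(1))\,C^2r_j^2.$$

This is uniform in $j$, because $Cr_j\ge C\gamma\Lambda\ge\sqrt{\varepsilon\Lambda}$. Furthermore,

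$$C^2\sum_jc_jr_j^2=\frac{\rho\gamma}{2}\big(1+(J-1)(1-\rho^2)\big)\le(1+o(1))\,\rho\gamma N.$$

Exact tracking of the wrench coordinate of $\alpha^*$ now gives

$$u_{\alpha^*}\le\varepsilon_0+\sum_jc_ju_{j,\alpha_j^*}-\Phi\le\varepsilon_0-(1-o(1))\rho\gamma N\le\varepsilon\Big(1-\frac{\rho^4}{\theta^2}+o(1)\Big)<0.$$

This contradicts A3. Letting $\theta\uparrow1$ completes the proof. ∎

### 3) Memoryless allocators

Pointwise effort minimization and greedy readiness maximization have the form $u=S(w)$. No rule of this form attains Theorem 4. Locally it acts as a linear right inverse, whose limitations in allocation are well known [16]. The estimate below is the standard projection-constant computation; see [17].

**Proposition 10 (Memory Is Necessary).** *Let the columns of $A$ be all $n=2^m$ sign vectors, and let $\ell<L^{\max}$. Every memoryless allocator for the missions of $\mathcal C_\ell$ needs speed-up $C\ge\sqrt{m/2}$.*

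*Proof.* Let $g^\star=g(1/3)=\max g$ and fix $\eta\in(0,1)$. In a small ball around $u^\star$, every segment traversed in either direction with $\|\dot y\|_\infty=(1-\eta)g^\star$ is part of a plan. Since $\dot u_i\le Cg^\star$, the map $y\mapsto S(Ay)$ is $C/(1-\eta)$-Lipschitz there in the maximum norm.

By Rademacher's theorem, $S$ has a derivative $G$ at some nearby wrench. It satisfies $AG=I$, and each of its rows $G_i$ satisfies $\sum_j|G_iA_{\bullet j}|\le C/(1-\eta)$.

Khintchine's inequality [18] states that $\mathbb E|x^\top\xi|\ge\|x\|/\sqrt2$ for a uniform sign vector $\xi$. The row sum is therefore at least $n\|G_i\|/\sqrt2$. On the other hand, $m=\sum_iG_iA_{\bullet i}\le n\sqrt m\max_i\|G_i\|$. Hence $C\ge(1-\eta)\sqrt{m/2}$ for every $\eta$. ∎

## V. Conclusion

The dropout level was introduced to keep rotors from reversing. It also limits what can be gained by knowing the command in advance. Under A1–A3, one causal allocator flies every SAC-limited mission planned above that level, exactly and with a constant speed-up. Per-rotor floors give no such uniform guarantee: their worst-case price grows as $\frac12\sqrt{\ln(1/\varepsilon)/\varepsilon}$.

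*Scope and limitations.* The results are analytical and assume an exact model and access to the current $\dot w$. The constants $C_0$ and $c_0$ are not optimized, and the values the proof yields are too conservative for motor sizing. Computing an anchor requires one certified point on the current fiber, and we do not analyze the cost of finding it. Unequal motor time scales are not covered, and the lower bounds concern allocators that do not reverse rotors. Theorem 8(ii) uses rotors of very unequal size, and Theorem 9 uses airframes whose dimensions grow as $\varepsilon\to0$. For plans that brake with full torque we prove only the dimension-dependent bound of Corollary 6; whether an absolute constant holds for them remains open.
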